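# Window shapes and the cost of nonlocal image denoising: A faster ANOVA solver and a conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlocal denoising with a Gaussian ANOVA kernel has been carried out by fast summation, at a cost of order $n\mathsf L$ per iteration for $n$ pixels and $\mathsf L$ windows. We study when the factor $\mathsf L$ can be removed. Suppose that the windows have bounded size, lie in a patch of $d\le n^{1/3}$ pixels, and take $\mathsf S$ shapes up to translation. For every image and bandwidth, and polynomially bounded parameters, a randomized algorithm computes the denoised image to accuracy $\varepsilon$ in $\tilde O(n(\mathsf S+\sqrt{\mathsf L})/\varepsilon^2)$ arithmetic operations. If the patch is tiled by strips, $\tilde O(n/\varepsilon^2)$ operations suffice. We also reduce triangle detection in graphs of small degree to denoising at constant accuracy. The reduction uses polynomially many gray levels, a polynomially small fidelity weight, and a sufficiently small power of $n$ as the patch size. Unless enumeration can be beaten for triangle detection, the cost $n\mathsf L$ is optimal up to $n^{o(1)}$ when windows are formed by ranking pixels by their distance from the patch center.

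## 1. Introduction

Nonlocal methods remove noise from an image by comparing each pixel with others whose surroundings look alike [5]. Their quadratic variational form [12] leads to a shifted graph Laplacian system. This system is dense, and bilevel parameter learning requires it to be solved many times [9].

Miniguano-Trujillo, Pearson, and Goddard [16] made large instances tractable with the extended Gaussian ANOVA kernel of [17]. They split the patch around each pixel into $\mathsf L$ windows of at most three pixels, following a ranking by mutual information. Each subkernel is applied with the Nonequispaced Fast Fourier Transform, so one kernel product costs $O(n\mathsf L)$. Their preconditioners keep the observed number of conjugate gradient iterations nearly constant. The factor $\mathsf L$ is thus what separates their running time from the size of the image.

That factor would be natural if the features were unrelated data. Here, however, all features are shifted copies of the same $n$ numbers. Overlap between patches has long been used to accelerate nonlocal means [8], but this lowers the cost per pair of pixels, and a dense kernel has $n^2$ pairs. Fast summation and sparsification of low-dimensional kernel graphs [2, 17] avoid the $n^2$ pairs, but handle each window separately. We know of no earlier method that obtains both savings for arbitrary bandwidths, and of no earlier lower bound in terms of the windows. The Gaussian hardness results in [2] concern features of growing dimension.

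We show that the arrangement of the windows is decisive. The contributions are as follows.

- For arbitrary windows of bounded size with $\mathsf S$ shapes, we compute a spectral approximation of the system, and the denoised image, in $\tilde O(n(\mathsf S+\sqrt{\mathsf L})/\varepsilon^2)$ operations. For a tiling by strips the cost is $\tilde O(n/\varepsilon^2)$. We assume $n\ge d^3$ and polynomial bounds on the fidelity weight, its inverse, and $1/\varepsilon$ (Theorem 3.2).
- For every window system satisfying a mild condition, we prove a conditional lower bound of $n^{1-o(1)}\mathsf S_2$ at constant accuracy. Here $\mathsf S_2$ counts the distinct displacements within windows. The hard images have $\tilde O(n)$ gray levels, fidelity weight $n^{-3}$, and $n\approx d^\alpha$ pixels for a fixed $\alpha>7$ (Theorem 4.3).
- In that setting, ranking by distance gives windows for which $n\mathsf L$ is conditionally optimal up to $n^{o(1)}$. Regrouping the same pixels into equally many strips gives nearly linear cost (Section 5).

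The lower bound rests on the hardness of triangle detection in graphs of small degree [1]. The 3SUM, APSP, and hyperclique hypotheses were recently refuted [3, 6, 10], and we use none of them. We state the bound as a reduction, which remains valid whatever the status of the triangle problem.

Section 2 describes the model and the tools we cite. Section 3 develops the algorithm, and Section 4 proves the lower bound. Section 5 compares window systems, and Section 6 records what remains open.

### 1.1. Notation and concepts

We write $[\![a,b]\!]$ for an integer interval, $\|\cdot\|$ for the Euclidean norm, and $\preccurlyeq$ for the Löwner order. The relation $X\approx_\varepsilon Y$ means $(1-\varepsilon)Y\preccurlyeq X\preccurlyeq(1+\varepsilon)Y$.

A weighted graph $G$, possibly with parallel edges, has Laplacian $\Delta(G)=\sum_e w_e\mathbf b_e\mathbf b_e^\top$, where $\mathbf b_{\{x,y\}}=\mathbf e_x-\mathbf e_y$. If its vertices lie in $\mathbb Z^2$, then $G-q$ is its translate by $-q$. A sum of graphs is the union of their weighted edge lists.

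The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with probability at least $1-n^{-c}$, for any prescribed constant $c$. Upper bounds count arithmetic operations, including exponentials, integer parts, and random draws. We do not analyze rounding errors. The reductions run on a word RAM.

## 2. Preliminaries on denoising and windows

### 2.1. The nonlocal system

An image $\mathbf f$ is a real function on $\Omega=[\![1,\sqrt n]\!]^2$, extended by zero as in [16]. The patch is $\Pi=[\![-\rho,\rho]\!]^2$, with $d=(2\rho+1)^2$ offsets. We also put $Q=[\![-2\rho,2\rho]\!]^2$.

A *window system* $\mathcal W$ consists of $\mathsf L$ distinct nonempty subsets of $\Pi$, each of size at most a fixed constant $t$. It is given in advance. For $i\ne j$ in $\Omega$ and a bandwidth $\sigma>0$, the ANOVA kernel is
$$
\gamma_{ij}=\frac1{\mathsf L}\sum_{W\in\mathcal W}\exp\Big\{-\sigma^{-2}\sum_{p\in W}\big(f(i+p)-f(j+p)\big)^2\Big\}.
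$$
Let $\Gamma=(\gamma_{ij})$, with zero diagonal, and let $\Delta$ be its Laplacian. Thus $\Delta=\mathsf L^{-1}\sum_W\Delta_W$, where $\Delta_W$ belongs to a single subkernel.

Write $\tau=\lambda/\mu$ for the ratio of the fidelity and regularization weights. The denoised image $\mathbf u$ solves
$$
A\mathbf u=\tau\mathbf f,\qquad A=\tau I+\Delta .
$$
Equivalently, it minimizes
$$
\tau\|\mathbf v-\mathbf f\|^2+\mathbf v^\top\Delta\mathbf v. \tag{2.1}
$$
An *$\varepsilon$-solution* is a vector $\tilde{\mathbf u}$ with $\|\tilde{\mathbf u}-\mathbf u\|\le\varepsilon\|\mathbf f\|$.

### 2.2. Shapes and blocks

The *shape* of a finite subset of $\mathbb Z^2$ is its class under translation. Let $\mathsf S$ be the number of shapes of windows, and let $\mathsf S_r$ be the number of shapes of $r$-element subsets of windows. In particular, $\mathsf S_2$ counts displacements within windows, up to sign. Always $\mathsf S_r=O(d^{r-1})$.

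A *block* is a family of distinct windows of the form
$$
\{W+av_1+bv_2:\ 0\le a<a_0,\ 0\le b<b_0\},\qquad v_1,v_2\in\mathbb Z^2 .
$$

### 2.3. Tools

We use three known results.

**(F1) Matrix concentration** [20]. Let $M\succ0$ be $n\times n$. Let $X_k\succcurlyeq0$ be independent, with $X_k\preccurlyeq\vartheta M$ and $\sum_k\mathbb EX_k\preccurlyeq M$. For $\varepsilon\le1$, the matrix Bernstein inequality gives
$$
-\varepsilon M\preccurlyeq\sum_k(X_k-\mathbb EX_k)\preccurlyeq\varepsilon M,
$$
except with probability $2n\exp\{-\varepsilon^2/(3\vartheta)\}$.

**(F2) Random projection** [4]. With high probability, a scaled random sign matrix with $O(\log n)$ rows preserves the squared norms of $n^{O(1)}$ fixed vectors within a factor of $2$.

**(F3) Explicit graphs** [18, 19]. Let $G$ have $n$ vertices and $m$ edges, and let $M=sI+\Delta(G)$. Suppose that $s$ and the weights lie between $\exp(-\log^{O(1)}n)$ and $\exp(\log^{O(1)}n)$. With high probability, the following can be computed.

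- (a) In $\tilde O(m+n/\varepsilon^2)$ operations, a reweighted subgraph $G'$ with $\tilde O(n/\varepsilon^2)$ edges and $\Delta(G')\approx_\varepsilon\Delta(G)$. The range of its weights grows by a factor polynomial in $m$, $n$, and $1/\varepsilon$.
- (b) In $\tilde O(m+n)$ operations, vectors $z(x)\in\mathbb R^{O(\log n)}$ such that $\|z(x)-z(y)\|^2$ is within a factor of $2$ of $\mathbf b_{\{x,y\}}^\top M^{-1}\mathbf b_{\{x,y\}}$ for all $x,y$.
- (c) In $\tilde O(m+n)$ operations, a solution of a system with matrix $M$, to relative error $n^{-c}$ in the $M$-norm.

Part (b) is the effective resistance embedding of [18], applied after joining every vertex to a new vertex by an edge of weight $s$.

## 3. Sharing work between translated windows

Throughout this section we assume, for a fixed constant $c$, that
$$
n\ge d^3,\qquad n^{-c}\le\tau\le n^c,\qquad n^{-c}\le\varepsilon\le\tfrac14 . \tag{3.1}
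$$
The image and the bandwidth are arbitrary. Hidden constants may depend on $t$ and $c$.

### 3.1. One sparse graph for each shape

Fix a window $W$ and put $P=\{q:W+q\in\mathcal W\}$. Then $P\subseteq Q$ and $|P|\le d$. The subkernels of the windows $W+q$ are translates of each other, except near the image boundary. To isolate that exception, define the core $K=\{x:x-Q\subseteq\Omega\}$. For $q\in P$ we have
$$
K\subseteq\Omega+q,\qquad |(\Omega+q)\setminus K|\le8\rho\sqrt n. \tag{3.2}
$$
The next lemma samples between geometric cells, as is done for a single kernel in [2]. We arrange the sampling so that all translates share one core graph.

**Lemma 3.1.** *In $\tilde O(n/\varepsilon^2)$ operations, one can compute a graph $G$ on $K$ and graphs $H_q$ on $\Omega$, for $q\in P$, such that with high probability*
$$
\tau I+\Delta(G-q)+\Delta(H_q)\approx_{3\varepsilon}\tau I+\Delta_{W+q}\qquad\text{for all }q\in P.
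$$
*These graphs have $\tilde O(n/\varepsilon^2)$ edges in total, with weights between $n^{-O(1)}$ and $n^{O(1)}$.*

*Proof.* Put $\phi(x)=\sigma^{-1}(f(x+p))_{p\in W}$ and $k(x,y)=\exp\{-\|\phi(x)-\phi(y)\|^2\}$. For a finite set $V\subset\mathbb Z^2$, let $\Delta^V$ be the Laplacian of the complete graph on $V$ with weights $k$. Then $\Delta_{W+q}$ is the translate of $\Delta^{\Omega+q}$ by $-q$.

Let $h^2=\max\{1,\log(4n/(\varepsilon\tau))\}$. Partition the feature space into grid cells of diameter $1/h$, and call two cells *near* if their distance is at most $h$. Each cell is near $O(h^{2t})$ cells. Pairs from cells that are not near have weight at most $\varepsilon\tau/(4n)$. If $|V|\le n$, their Laplacian is at most $(\varepsilon\tau/4)I$.

Suppose that the cells of $x$ and $y$ are near, and let $U$ be the set of points of $V$ in the cell of $y$. For $z\in U$, the squared distances from $\phi(x)$ to $\phi(y)$ and $\phi(z)$ differ by at most $8$. Hence $k(x,y)\le e^8k(x,z)$. Also $k(x,y)\le1\le e\,k(z,y)$. Therefore
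$$
k(x,y)(v_x-v_y)^2\le2e^8\big[k(x,z)(v_x-v_z)^2+k(z,y)(v_z-v_y)^2\big].
$$
For $x,y\in V$, summing over $z\in U$ gives
$$
|U|\,k(x,y)\,\mathbf b_{\{x,y\}}\mathbf b_{\{x,y\}}^\top\preccurlyeq4e^8\Delta^V. \tag{3.3}
$$

Given $Z\subseteq V$, sample as follows. For each $x\in Z$ and each nonempty near cell, with point set $U\subseteq V$, draw $s=O(\varepsilon^{-2}\log n)$ independent uniform points $y\in U$. For each draw, insert $\{x,y\}$ with weight $k(x,y)|U|/s$, halved if $y\in Z$. Discard loops.

The expected Laplacian is that of the near pairs with an endpoint in $Z$. By (3.3) and (F1), the sampled Laplacian is within $\pm\varepsilon(\tau I+\Delta^V)$ of its expectation.

Take $Z=V=K$ to obtain $G$. For each $q$, take $V=\Omega+q$ and $Z=V\setminus K$, and translate the result by $-q$ to obtain $H_q$. Since $\Delta^K\preccurlyeq\Delta^{\Omega+q}$, the two sampling errors and the omitted pairs give relative error at most $3\varepsilon$.

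The points of $K$ are sorted into cells once. Each $q$ then requires only the sorting and sampling of its boundary points. By (3.2), the total cost is $\tilde O((n+d\rho\sqrt n)/\varepsilon^2)$, and $d\rho\le\sqrt n$ by (3.1). Near pairs have $k\ge e^{-h^2-8}$, which gives the bounds on the weights. ∎

Apply the lemma to one representative of each shape, and average over the windows. This gives a graph
$$
H=\frac1{\mathsf L}\sum_{\text{shapes}}\ \sum_{q\in P}\big[(G-q)+H_q\big],\qquad \tau I+\Delta(H)\approx_{3\varepsilon}A. \tag{3.4}
$$
Its description costs $\tilde O(n\mathsf S/\varepsilon^2)$ to compute. It may still have $n\mathsf L$ edges, so we must sparsify it without listing them.

### 3.2. Sparsifying the translates

We use three ideas from other settings. Doubling was used for connectivity under interval shifts in [11]. A sequence of decreasing diagonal shifts is used for sparsification in [14, 15]. Sketching all windows of a signal by convolution appears in [13].

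**Theorem 3.2.** *Assume (3.1), and let $\mathcal W$ be any window system. With high probability, in*
$$
\tilde O\big(n(\mathsf S+\sqrt{\mathsf L})/\varepsilon^2\big)
$$
*operations one can compute an $\varepsilon$-solution and a graph $\tilde H$ with $\tilde O(n/\varepsilon^2)$ edges such that $\tau I+\Delta(\tilde H)\approx_\varepsilon A$. If a partition of $\mathcal W$ into $\mathsf B$ blocks is given, then $\tilde O(n\mathsf B/\varepsilon^2)$ operations suffice.*

*Proof.* It is enough to reach accuracy $O(\varepsilon)$ and rescale $\varepsilon$.

*Step 1: blocks.* A block contributes $\sum_{a,b}(G-q_0-av_1-bv_2)$ to (3.4), for some $q_0\in P$. Put $F_k=\sum_{a<k}(G-q_0-av_1)$. Then
$$
F_{2k}=F_k+(F_k-kv_1),\qquad F_{2k+1}=F_{2k}+(F_1-2kv_1).
$$
Follow the binary expansion of $a_0$, and after each addition apply (F3a) with accuracy $\varepsilon/\log n$. Translation and addition preserve spectral approximation, and there are $O(\log n)$ additions. The final error is therefore $O(\varepsilon)$, and the weights remain in the range allowed by (F3).

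Repeat this in the direction $v_2$. Each block costs $\tilde O(n/\varepsilon^2)$. Add the results and the graphs $H_q$, divide by $\mathsf L$, and sparsify once more. Since $\mathsf S\le\mathsf B$, this constructs $\tilde H$ within the second bound.

*Step 2: decreasing shifts.* For a general system, put $A_j=2^j\tau I+\Delta(H)$. By (3.4), $\Delta(H)\preccurlyeq2(\tau+n)I$. For $J=\lceil\log_2(2+2n/\tau)\rceil$, the matrix $\tilde A_J=2^J\tau I$ thus satisfies $\tilde A_J\approx_{1/2}A_J$.

For $j=J-1,\dots,0$, we construct $\tilde A_j\approx_\varepsilon A_j$ as the sum of $2^j\tau I$ and a Laplacian with $\tilde O(n/\varepsilon^2)$ edges. The preceding matrix satisfies
$$
\tfrac12A_j\preccurlyeq\tilde A_{j+1}\preccurlyeq3A_j .
$$
Compute its embedding $z$ by (F3b). For an edge $e=\{x,y\}$ of $H$, define
$$
\pi_e=w_e\|z(x)-z(y)\|^2,\qquad \ell_e=w_e\mathbf b_e^\top A_j^{-1}\mathbf b_e .
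$$
Then
$$
\ell_e/6\le\pi_e\le4\ell_e,\qquad \sum_e\ell_e=\operatorname{tr}\big(A_j^{-1}\Delta(H)\big)\le n. \tag{3.5}
$$

*Step 3: estimating scores by convolution.* Split each set $P$ into groups of at most $\lceil\sqrt{\mathsf L}\rceil$ translations, using at most $\mathsf S+\sqrt{\mathsf L}$ groups in all. A group $P'$ and an edge $\{x,y\}$ of the corresponding graph $G$ define a *bundle*, consisting of the edges $\{x-q,y-q\}$ with $q\in P'$. These edges have a common weight $w$. Their scores $\pi_e$ sum to
$$
w\,\|\zeta(x)-\zeta(y)\|^2,\qquad \zeta(x)=\big(z(x-q)\big)_{q\in P'} .
$$

Draw a fresh matrix $\Phi=(\Phi_q)_{q\in P'}$ as in (F2), with column blocks $\Phi_q$. Then
$$
\Phi\zeta(x)=\sum_{q\in P'}\Phi_q\,z(x-q).
$$
All these vectors are obtained from $O(\log^2n)$ two-dimensional convolutions, at cost $\tilde O(n)$ by the FFT. They give the score of every bundle of the group within a factor of $2$.

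Each edge of each $H_q$ is a bundle by itself, and we compute its score directly. All estimates together cost $\tilde O(n(\mathsf S+\sqrt{\mathsf L})/\varepsilon^2)$.

*Step 4: sampling.* Draw a bundle with probability proportional to its estimated score. Compute the scores of its edges, and draw one of them proportionally to $\pi_e$. One draw costs $\tilde O(\sqrt{\mathsf L})$, and the probability $p_e$ of the selected edge is known. By (3.5),
$$
p_e\ge\frac{\pi_e}{4\sum_{e'}\pi_{e'}}\ge\frac{\ell_e}{96n}.
$$
Make $s=O(n\varepsilon^{-2}\log n)$ independent draws, and give each selected edge weight $w_e/(sp_e)$. The expected Laplacian is $\Delta(H)$. Since $w_e\mathbf b_e\mathbf b_e^\top\preccurlyeq\ell_eA_j$, each term is at most $(96n/s)A_j$.

Conditionally on the estimates, (F1) shows that adding $2^j\tau I$ gives $\tilde A_j\approx_\varepsilon A_j$. The sampled weights are at least $w_e/s$, and the spectral bound makes them at most $n^{O(1)}$. There are $J=O(\log n)$ rounds, and the last one yields $\tilde H$.

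*Step 5: solving.* Let $\tilde A=\tau I+\Delta(\tilde H)\approx_\varepsilon A$ and $\mathbf u'=\tau\tilde A^{-1}\mathbf f$. Since $A\succcurlyeq\tau I$,
$$
\sqrt\tau\,\|\mathbf u'-\mathbf u\|\le\|\mathbf u'-\mathbf u\|_A\le\frac{\varepsilon}{1-\varepsilon}\|\mathbf u\|_A\le\frac{\varepsilon}{1-\varepsilon}\sqrt\tau\,\|\mathbf f\|.
$$
We approximate $\mathbf u'$ by (F3c). A union bound over the polynomially many random events completes the proof. ∎

## 4. A lower bound from triangle detection

In a graph with $N$ vertices and maximum degree $D$, checking every pair of neighbors of every vertex detects a triangle in $\tilde O(ND^2)$ time.

**Hypothesis 4.1** (with parameter $0<\kappa\le1/2$). For $D=N^\kappa$, no bounded-error randomized algorithm detects triangles in time $O((ND^2)^{1-\delta})$ for any $\delta>0$.

The case $\kappa=1/2$ is the Strong Triangle Conjecture [1]. We know of no refutation for any $\kappa$ in this range.

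Fix $t\ge2$. We call a window system *admissible* if one of the following holds.

- (A) Every window has $t$ offsets and is disjoint from some other window.
- (B) One window is a singleton $\{p_0\}$. All the others, of which there is at least one, have $t$ offsets and avoid $p_0$.

Every window $W$ of size $t$ then has a disjoint window $W'$, which we call its *link*. In case (B) we always take $W'=\{p_0\}$. Since $d\equiv0$ or $1\pmod 3$, the partitions into triples used in [16] are admissible.

### 4.1. Encoding set containment in an image

Say that pixels $i$ and $j$ *agree on* $W$ if $f(i+p)=f(j+p)$ for all $p\in W$. We build an image with a dark half and a bright half. A chain of agreements can join the halves only if some input set contains a query.

**Proposition 4.2.** *Fix $2\le r\le t$ and $\sigma>0$. There are constants $C,c_0>0$ with the following property. Let $\mathcal W$ be admissible, with $d$ sufficiently large. Suppose we are given at most $T$ sets of size at most $m=\lfloor d/(4t)\rfloor$, and at most $T$ distinct sets of size $r$, called queries. Let $n\ge\max\{CTd,d^{2t}\}$ be a perfect square, and let $\tau=n^{-3}$.*

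*In $\tilde O(n)$ time one can construct a random image with integer gray values of size $O(n\sqrt{\log n})$ such that:*

1. *if no set contains a query, then $\|\mathbf u-\mathbf f\|\le\frac1{10}\|\mathbf f\|$;*
2. *otherwise, $\|\mathbf u-\mathbf f\|\ge\frac23\|\mathbf f\|$ with probability at least $c_0\mathsf S_r/d^{r-1}$.*

*Proof.* *Gray values.* Put $g=\lceil\sigma\sqrt{5\log n}\rceil$ and $\beta=(n+1)g$. Each element of a set or query receives its own value from $\{g,2g,\dots,ng\}$, called its *symbol*. Some pixels will be *private*: each receives a further value from this list that is used nowhere else. For large $C$ and $d$, the construction below uses fewer than $n$ values.

All gray values are multiples of $g$. Hence, for $i\ne j$,
$$
\gamma_{ij}\ge1/\mathsf L\ \text{ if }i,j\text{ agree on some window},\qquad \gamma_{ij}\le n^{-5}\ \text{ otherwise}. \tag{4.1}
$$
An agreement between distinct pixels never involves a private value.

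*Layout.* Give the value $\beta$ to the rectangle
$$
R=\{i:\ 2\rho<i_1\le\sqrt n/2,\ \ 2\rho<i_2\le\sqrt n-2\rho\}.
$$
Make the frame $(R+Q)\setminus R$ private. It has $O(\rho\sqrt n)=o(n)$ pixels.

The rest of the image is zero, apart from at most $2T$ disjoint square tiles of side $8\rho+1$, placed outside $R+Q$. For large $C$, at most $n/1000$ pixels have a patch meeting a tile. Consequently,
$$
0.49\,\beta^2n\le\|\mathbf f\|^2\le0.51\,\beta^2n. \tag{4.2}
$$

*Set tiles.* For each element $a$, draw an independent uniform position $\xi(a)\in Q$. Each set receives a tile. The tile is zero except that the symbol of each member $a$ is written at offset $\xi(a)$ from its center. Collisions are resolved arbitrarily.

*Query tiles.* A query $X$ receives a tile only if its $r$ positions are distinct and $\xi(X)-q\subseteq W$ for some window $W$ and some $q\in\mathbb Z^2$. Choose $W$, its link $W'$, and $q$ as a function of $\xi(X)$. Note that $\|q\|_\infty\le3\rho$. A lookup table for this choice takes $O(d^{2t})$ time to prepare.

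Let $j_X$ be the center of the tile. Write the symbol of each $a\in X$ at $j_X+\xi(a)-q$. Write zero on the rest of $j_X+W$, and $\beta$ on $j_X+W'$. Make the remainder of the tile private.

All symbols lie within distance $2\rho$ of a tile center in the maximum norm. Thus no patch contains symbols from two tiles.

*Proof of 1.* We find a set $V$ of pixels such that no $j\in V$ agrees with any $i\notin V$. Observe first that the patch of a pixel in $R+\Pi$ contains only $\beta$ and private values.

In case (A), let $V=(R+\Pi)\cup\bigcup_X(j_X+Q)$. Suppose that $j\in V$ and $i\notin V$ agree on a window. The patch of $i$ contains no $\beta$ and no symbol of a query tile. So $j$ lies in some $j_X+Q$, and the window covers $t$ pixels of that tile that are neither private nor equal to $\beta$.

There are exactly $t$ such pixels, and they include all symbols of $X$. The patch of $i$ contains these symbols too, necessarily in a single set tile. That set contains $X$, a contradiction.

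In case (B), let $V=(R+\Pi)\cup\{j_X\}_X$. Outside $R$, the value $\beta$ occurs only at the isolated pixels $j_X+p_0$. Hence every pixel that sees only $\beta$ through some window belongs to $V$.

The only remaining way for $j\in V$ to agree with $i\notin V$ is that $j=j_X$ and the window is the one chosen for $X$. Then the patch of $i$ contains all symbols of $X$ in one tile. If this is a query tile, it is the tile of $X$, because the queries are distinct. This forces $i=j_X$. Otherwise a set contains $X$. Both are contradictions.

In either case, put $\mathbf v=\beta\mathbf 1_V$. It differs from $\mathbf f$ only on the frame and the tiles, so $\|\mathbf v-\mathbf f\|^2\le\beta^2n/500$. By (4.1), $\mathbf v^\top\Delta\mathbf v\le\beta^2n^{-3}$. Comparing $\mathbf u$ with $\mathbf v$ in (2.1), and using (4.2), we obtain
$$
\|\mathbf u-\mathbf f\|^2\le\beta^2(n/500+1)\le\|\mathbf f\|^2/100 .
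$$

*Proof of 2.* Fix a set containing a query $X$. Each of the $\mathsf S_r$ shapes has at least $d$ translates inside $Q$, and $|Q|\le4d$. Thus $X$ receives a tile with probability at least $\mathsf S_rd/(4d)^r$.

Condition on such a value of $\xi(X)$. The other members of the set avoid the positions $(W\cup W')+q$ with probability at least $1-2tm/d\ge1/2$. Suppose they do, and let $i_X$ be the pixel at offset $q$ from the center of the set tile. Then $i_X$ and $j_X$ agree on $W$. Through $W'$, the pixel $i_X$ sees only zeros and $j_X$ sees only $\beta$.

Let $V_0$ and $V_\beta$ be the sets of pixels whose patches are identically $0$ and $\beta$, respectively. Each has at least $0.49n$ elements. For $a\in V_0$ and $b\in V_\beta$, the path $a,i_X,j_X,b$ has three edges of weight at least $1/\mathsf L$.

Comparison with $\mathbf v=\mathbf 0$ in (2.1) gives $\mathbf u^\top\Delta\mathbf u\le\tau\|\mathbf f\|^2$. Since $\mathsf L\le n$,
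$$
(u_a-u_b)^2\le3\mathsf L\,\mathbf u^\top\Delta\mathbf u\le3\beta^2/n .
$$
For large $n$, it follows that
$$
(u_a-f_a)^2+(u_b-f_b)^2\ge\tfrac12\big(\beta-|u_a-u_b|\big)^2\ge0.49\beta^2.
$$
Summing over at least $0.49n$ disjoint pairs $(a,b)$ and using (4.2), we obtain
$$
\|\mathbf u-\mathbf f\|^2\ge0.24\,\beta^2n\ge\tfrac49\|\mathbf f\|^2. \qquad∎
$$

### 4.2. The reduction

**Theorem 4.3.** *Fix $t\ge2$, $\sigma>0$, $0<\kappa\le1/2$, and $\alpha>\max\{3+2/\kappa,\,2t\}$. For each large $\rho$, let $\mathcal W_\rho$ be an admissible system that can be constructed in time $O(d^\alpha)$. Put $n=\lceil d^{\alpha/2}\rceil^2$ and $\tau=n^{-3}$.*

*Suppose that, for some $\delta>0$, an algorithm computes a $\frac14$-solution with probability at least $2/3$ in time $O(n^{1-\delta}\mathsf S_2)$, for all images with integer gray values of size $O(n\sqrt{\log n})$. Then Hypothesis 4.1 is false for $\kappa$.*

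*Proof.* Take a graph with $N$ vertices and maximum degree $D=N^\kappa$. Choose the least $\rho$ with $d^{\alpha+1}\ge C_1ND^2$, for a large constant $C_1$. Then $nd=\Theta(ND^2)$. The condition on $\alpha$ gives $d\le\sqrt D$ for large $N$.

Split each neighborhood into $O(D/d)$ pieces of size at most $\lfloor m/2\rfloor$. The input sets are the unions of two pieces, possibly equal, of the same neighborhood. The queries are the edges of the graph. A set contains a query exactly when the graph has a triangle.

There are $O(ND^2/d^2)$ sets and at most $ND\le ND^2/d^2$ queries. For large $C_1$, Proposition 4.2 therefore applies with $r=2$.

Generate $O(d/\mathsf S_2)$ independent images. For each, compute a $\frac14$-solution $\tilde{\mathbf u}$ and test whether $\|\tilde{\mathbf u}-\mathbf f\|>\frac38\|\mathbf f\|$, taking the majority of $O(\log n)$ runs. Report a triangle if some image passes the test. Since
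$$
\tfrac1{10}+\tfrac14<\tfrac38<\tfrac23-\tfrac14,
$$
the answer is correct with probability at least $2/3$.

The denoiser writes $n$ numbers, so its running time absorbs the construction of an image, up to logarithms. The total time is $\tilde O(n^{1-\delta}d)$. This is $O((ND^2)^{1-\delta'})$ for some $\delta'>0$. ∎

**Remark 4.4.** The range of gray values must grow relative to $\sigma$ for such a result to hold. Suppose all values lie in $[0,\omega\sigma]$. Every subkernel entry then lies in $[e^{-t\omega^2},1]$. By the Chernoff bound, the average of $O(e^{t\omega^2}\varepsilon^{-2}\log n)$ random subkernels approximates all $\gamma_{ij}$ to relative error $\varepsilon$. For fixed $\omega$ and $\varepsilon$, Lemma 3.1 and (F3c) then give cost $\tilde O(n)$ for every window system. In particular, Theorem 4.3 does not apply to 8-bit images with a fixed bandwidth.

## 5. Comparison of window systems

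**Ranked triples.** Order the offsets of $\Pi$ by Euclidean length, breaking ties arbitrarily. Group them into consecutive triples, with a final singleton if needed. This is what the rule of [16, 17] produces when the mutual information score decreases strictly with distance from the center.

**Lemma 5.1.** *Ranked triples have $\mathsf S_2=\Omega(d/\log d)$.*

*Proof.* Let $k\le\rho^2$ be a prime congruent to $1$ modulo $4$. Exactly eight lattice points have squared length $k$. They lie in $\Pi$ and form two orbits under quarter turns.

These points are consecutive in the ranking, so they contain a complete window. Two points of that window lie in the same orbit, and their squared distance is $2k$ or $4k$. Different primes therefore give different displacements. By the prime number theorem for arithmetic progressions, there are $\Omega(d/\log d)$ such primes. ∎

**Strips.** Write $2\rho+1=3a+b$, with $b\in\{0,1,2\}$. Tile $3a$ columns of the patch by horizontal strips of three pixels. In the other $b$ columns, tile $3a$ rows by vertical strips. The remaining corner has $0$, $1$, or $4$ pixels and needs at most two windows. This partition has $\lceil d/3\rceil$ windows, as many as the ranked one, and at most four blocks.

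**Full ANOVA kernels.** The classical kernel of order $t$ uses all $t$-subsets of $\Pi$. The translates of one shape form a block, so $\mathsf B=\mathsf S=O(d^{t-1})$, whereas $\mathsf L=\Theta(d^t)$. For $t=2$, the system is admissible and $\mathsf S_2=\mathsf S=\Theta(d)$.

Theorems 3.2 and 4.3 now give the following comparison.

**Corollary 5.2.** *In the setting of Theorem 4.3, the cost of a $\frac14$-solution satisfies the bounds below. The first lower bound is the output size. The others assume Hypothesis 4.1.*

| Windows | $\mathsf L$ | Upper bound | Lower bound |
|---|---|---|---|
| Strips | $\lceil d/3\rceil$ | $\tilde O(n)$ | $n$ |
| Ranked triples | $\lceil d/3\rceil$ | $\tilde O(nd)$ | $n^{1-o(1)}d$ |
| All pairs | $d(d-1)/2$ | $\tilde O(nd)$ | $n^{1-o(1)}d$ |
| Any admissible system of pairs with $\mathsf S\ge\sqrt{\mathsf L}$ | $\mathsf L$ | $\tilde O(n\mathsf S)$ | $n^{1-o(1)}\mathsf S$ |

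**Remark 5.3.** A shape with $t$ points is determined by $t-1$ displacements. An admissible system therefore has $\mathsf S\le(2\mathsf S_2)^{t-1}+1$. Under the assumptions of Corollary 5.2, no admissible system with $\mathsf S\ge d^{\Omega(1)}$ can be denoised in time $n^{1+o(1)}$.

## 6. Conclusions

At fixed accuracy, translated windows can share almost all their work. A tiling by strips gives nearly linear cost for every image and bandwidth under (3.1). For triples ranked by distance, in contrast, a polynomial improvement on $n\mathsf L$ in the setting of Theorem 4.3 would give a faster algorithm for triangle detection in graphs of small degree.

The lower bound is conditional and concerns windows fixed before the image is chosen. The bounds need not match when $\mathsf S<\sqrt{\mathsf L}$ and the translations are irregular, or when $\mathsf S_2$ is much smaller than $\mathsf S$. The algorithm also has polynomial dependence on $1/\varepsilon$. We have not tested it numerically, and we make no claim about how regrouping the windows affects the quality of the reconstruction.

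## References

[1] A. Abboud, K. Bringmann, S. Khoury, and O. Zamir, *Hardness of approximation in P via short cycle removal: Cycle detection, distance oracles, and beyond*, STOC, 2022.

[2] J. Alman, T. Chu, A. Schild, and Z. Song, *Algorithms and hardness for linear algebra on geometric graphs*, FOCS, 2020; arXiv:2011.02466.

[3] J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783, 2026.

[4] D. Achlioptas, *Database-friendly random projections: Johnson–Lindenstrauss with binary coins*, J. Comput. System Sci., 66 (2003).

[5] A. Buades, B. Coll, and J.-M. Morel, *A review of image denoising algorithms, with a new one*, Multiscale Model. Simul., 4 (2005).

[6] T. M. Chan, R. Itakura, Z. Ma, and Y. Yu, *The 3-uniform hyperclique hypothesis is false*, arXiv:2611.06813, 2026.

[7] L. Greengard and J. Strain, *The fast Gauss transform*, SIAM J. Sci. Statist. Comput., 12 (1991).

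[8] J. Darbon, A. Cunha, T. F. Chan, S. Osher, and G. J. Jensen, *Fast nonlocal filtering applied to electron cryomicroscopy*, ISBI, 2008.

[9] M. D'Elia, J. C. De los Reyes, and A. Miniguano-Trujillo, *Bilevel parameter learning for nonlocal image denoising models*, J. Math. Imaging Vision, 63 (2021).

[10] N. Fischer, *The hyperclique hypothesis is false*, arXiv:2611.03880, 2026.

[11] P. Gawrychowski, T. Kociumaka, J. Radoszewski, W. Rytter, and T. Waleń, *Universal reconstruction of a string*, WADS, 2015.

[12] G. Gilboa and S. Osher, *Nonlocal linear image regularization and supervised segmentation*, Multiscale Model. Simul., 6 (2007).

[13] P. Indyk, N. Koudas, and S. Muthukrishnan, *Identifying representative trends in massive time series data sets using sketches*, VLDB, 2000.

[14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, *Single pass spectral sparsification in dynamic streams*, FOCS, 2014.

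[15] M. Li, G. L. Miller, and R. Peng, *Iterative row sampling*, FOCS, 2013.

[16] A. Miniguano-Trujillo, J. W. Pearson, and B. D. Goddard, *Efficient nonlocal linear image denoising: Bilevel optimization with Nonequispaced Fast Fourier Transform and matrix-free preconditioning*, arXiv:2407.06834, 2024.

[17] F. Nestler, M. Stoll, and T. Wagner, *Learning in high-dimensional feature spaces using ANOVA-based fast matrix-vector multiplication*, Found. Data Sci., 4 (2022); arXiv:2111.10140.

[18] D. A. Spielman and N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput., 40 (2011).

[19] D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014).

[20] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).
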